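\documentclass[10pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{defn}{Definition}

\newcommand{\Real}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\va}{\mathbf{a}}
\newcommand{\vc}{\mathbf{c}}
\newcommand{\ve}{\mathbf{e}}
\newcommand{\vg}{\mathbf{g}}
\newcommand{\vh}{\mathbf{h}}
\newcommand{\vu}{\mathbf{u}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\vw}{\mathbf{w}}
\newcommand{\vx}{\mathbf{x}}
\newcommand{\vy}{\mathbf{y}}
\newcommand{\vz}{\mathbf{z}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\mA}{\mathbf{A}}
\newcommand{\mB}{\mathbf{B}}
\newcommand{\mD}{\mathbf{D}}
\newcommand{\mG}{\mathbf{G}}
\newcommand{\mI}{\mathbf{I}}
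\newcommand{\mP}{\mathbf{P}}
\newcommand{\mR}{\mathbf{R}}
\newcommand{\mT}{\mathbf{T}}
\newcommand{\mV}{\mathbf{V}}
\newcommand{\mW}{\mathbf{W}}
\newcommand{\mZ}{\mathbf{Z}}
\newcommand{\mPi}{\mathbf{\Pi}}
\newcommand{\mPhi}{\mathbf{\Phi}}
\newcommand{\mPsi}{\mathbf{\Psi}}
\allowdisplaybreaks

\begin{document}

\title{Exact Restricted Isometry Thresholds for the\\ Columnwise Khatri-Rao Product}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Columnwise Khatri-Rao products serve as sensing matrices in covariance matching and in tensor models. For random factors, the known estimates of their restricted isometry constants (RICs) are upper bounds with unspecified constants. We determine these RICs to first order, for any fixed number of factors and any subgaussian entry distribution. Consider two independent $m\times n$ Gaussian or Rademacher factors, with $n/k\to\infty$ and $\log n=o(\delta^2m)$. The $k$-RIC of their normalized product crosses the level $\delta$ at
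\[
m=(1+o(1))\,\frac{\sqrt{1+\delta}}{\delta}\,\sqrt{k}\,\log\frac nk .
\]
For a general entry distribution with optimal variance proxy $\sigma^2$, the leading constant is the larger of $\sqrt{1+\delta}/\delta$ and $\sigma^2/\sqrt\delta$. The smallest restricted singular value, in contrast, has the same limit for all entry distributions. We also find the exact thresholds for the centered and uncentered self Khatri-Rao products. In particular, the squared logarithm in the sparsity bound of Fengler and Jung cannot be removed.
\end{abstract}

\begin{IEEEkeywords}
Khatri-Rao product, restricted isometry property, sharp threshold, compressive sensing, random tensors, covariance matching.
\end{IEEEkeywords}

\section{Introduction}
Let $\mA_1,\dots,\mA_d$ be real $m\times n$ matrices, and let $\va_{lj}$ be column $j$ of $\mA_l$. Their columnwise Khatri-Rao (KR) product \cite{KR68} is the $m^d\times n$ matrix
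\begin{equation}
\mA_1\odot\dots\odot\mA_d=\big[\,\va_{11}\otimes\dots\otimes\va_{d1}\quad\cdots\quad\va_{1n}\otimes\dots\otimes\va_{dn}\,\big].
\end{equation}
Each of its columns is a rank-one tensor. In a number of inverse problems, a sparse vector $\vz$ must be recovered from noisy measurements $\vy=\mPhi\vz+\vw$ in which $\mPhi$ has this form.

The stability of such problems is commonly measured through the restricted isometry property (RIP) \cite{CT05,FR13}. A vector is $k$-sparse if its support has size at most $k$. Let $\Sigma_k$ be the set of $k$-sparse unit vectors in $\Real^n$, and put
\begin{equation}
\delta_k^+(\mPhi)=\max_{\vz\in\Sigma_k}\|\mPhi\vz\|^2-1,\qquad
\delta_k^-(\mPhi)=1-\min_{\vz\in\Sigma_k}\|\mPhi\vz\|^2 .
\end{equation}
The restricted isometry constant of order $k$, or $k$-RIC, is $\delta_k=\max(\delta_k^+,\delta_k^-)$. Recovery guarantees typically require it to lie below a specific number. This paper determines how many rows random factors need in order to meet such a requirement.

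\subsection{Applications involving Khatri-Rao matrices}
\subsubsection{Covariance matching}
Suppose that a centered signal has uncorrelated entries with a sparse vector of variances $\vz$, and is observed through a matrix $\mA$. The vectorized covariance of the observation is then $(\mA\odot\mA)\vz$. This identity is used in joint sparse support recovery \cite{PV15} and in activity detection for massive MIMO systems \cite{HJC18}.

\subsubsection{Multiway arrays}
A tensor $\sum_jz_j\,\va_{1j}\otimes\dots\otimes\va_{dj}$ in PARAFAC form \cite{SB00} equals $(\mA_1\odot\dots\odot\mA_d)\vz$ after vectorization. When a few components are to be selected from a large dictionary, the RICs of this product govern the conditioning of the problem.

\subsection{Related Work}
Khanna and Murthy \cite{KM18,KM19} studied $\frac1m\mA_1\odot\mA_2$ and $\frac1m\mA\odot\mA$ for factors with i.i.d.\ subgaussian entries. Their Theorems 2 and 3 give $\delta_k\le\delta$ when $m\ge Ck\log n/\delta$. The proofs also use $m\ge C\delta^{-2}\log n$ to control the column norms. They conjectured that the RIP persists for $m<k$.

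Fengler and Jung \cite{FJ19} showed that the \emph{centered} self KR product has the RIP up to $k\le c\,m^2/\log^2(en/m^2)$. They applied a theorem of Adamczak, Litvak, Pajor and Tomczak-Jaegermann \cite{ALPT11} on independent subexponential columns. Gu\'edon, Litvak, Pajor and Tomczak-Jaegermann \cite{GLPT17} extended that theorem to marginals with tails $\exp(-t^\alpha)$, $0<\alpha\le2$. Taking $\alpha=2/d$ covers $d$ independent factors, and shows that $m\ge C_\delta k^{1/d}\log(en/k)$ suffices. These are the strongest earlier results known to us, so the \emph{order} of our sufficient condition for independent factors is not new. They do not identify a constant or a limit. Moreover, the optimality examples in \cite{ALPT11,GLPT17} use other column distributions. They leave open whether a KR product does as well as an unstructured matrix of the same size.

For unstructured Gaussian matrices, bounds with explicit constants are given in \cite{BT12,LXG19}, and a sharp threshold for fixed $k$ in \cite{DJPY26}. Recent work on KR subspace embeddings \cite{BM26} concerns the transposed matrix acting on one fixed subspace, which is a different question.

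\subsection{Main Contributions}
We prove the following results in the regime where $n/k$ is large.
\begin{enumerate}
\item[1)] For $d\ge2$ independent subgaussian factors, we give closed formulas for $\delta_k^+$ and $\delta_k^-$, with matching upper and lower bounds. They yield the exact RIP threshold in $m$.
\item[2a)] We give the corresponding formulas for the centered self KR product. They identify the constant in \cite{FJ19} and show that the squared logarithm there is necessary.
\item[2b)] We find the $k$-RIC and the threshold for the uncentered self KR product studied in \cite{KM18}.
\end{enumerate}

The main step is Proposition~\ref{prop:structure}. It shows that, to first order, the distortion of a sparse vector $\vz$ is carried by a part of the tensor $\mPhi\vz$ of bounded rank. The extremal problem then reduces to a $2\times2$ eigenvalue problem. We extract the low-rank part by the energy increment argument of Frieze and Kannan \cite{FK99}. We also separate localized from delocalized directions. This idea is known from the large deviations of Wigner matrices \cite{AGH19,CDG23}, where it produces a similar transition from universal to nonuniversal behavior.

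Secs.~\ref{sec:indep} and \ref{sec:self} state the results. Secs.~\ref{sec:prelimU} and \ref{sec:proofU} contain the preliminaries and the proof for the upper bounds. Secs.~\ref{sec:prelimL} and \ref{sec:proofL} do the same for the lower bounds, and Sec.~\ref{sec:concl} concludes.

\emph{Notation:} We write $[n]=\{1,\dots,n\}$ and identify $\Real^{m^d}$ with $(\Real^m)^{\otimes d}$. The symbol $\|\cdot\|$ is the Euclidean norm of a vector or tensor, and $\|\cdot\|_{\rm op}$ is the operator norm. The injective norm $\|\mT\|_\vee$ is the maximum of $\ip{\mT}{\vv_1\otimes\dots\otimes\vv_d}$ over unit vectors $\vv_l$. An index set used as a subscript denotes restriction. For a subspace $U\subseteq\Real^m$, $\mPi_U$ is the orthogonal projector onto $U$, and $\mP_U=\mPi_U^{\otimes d}$. Logarithms are natural, and
\[
L=\log\frac nk,\qquad L_s=\log\frac{en}{s},\qquad \nu=\sqrt{\frac{\log n}{m}} .
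\]

\section{Exact $k$-RIC for Independent Factors}\label{sec:indep}
All matrix entries below are independent copies of a real random variable $\xi$ with mean zero and variance one. Its law enters the formulas through one number.

\begin{defn}[Optimal variance proxy]
Let $\Lambda(t)=\log\EE e^{t\xi}$ and $\sigma^2=\sup_{t\ne0}2\Lambda(t)/t^2$. The variable $\xi$ is subgaussian if $\sigma<\infty$.
\end{defn}

We assume throughout that $\xi$ is subgaussian. Since $\Lambda(t)\sim t^2/2$ at the origin, $\sigma\ge1$. Equality holds for the Gaussian, Rademacher and uniform laws. We have $\sigma>1$ if $\EE\xi^3\ne0$ or $\EE\xi^4>3$, as is the case for sufficiently sparse entries. Define
\begin{equation}\label{eq:F}
F_+(\tau)=\max\Big\{\sqrt{\tau^2+\tfrac{\tau^4}{4}}+\tfrac{\tau^2}{2},\ \ \sigma^{2d}\tau^2\Big\},\qquad
F_-(\tau)=\sqrt{\tau^2+\tfrac{\tau^4}{4}}-\tfrac{\tau^2}{2}.
\end{equation}

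\begin{theorem}\label{thm:main}
Fix $d\ge2$, the law of $\xi$, and $\eps,\gamma,H>0$. There is a constant $K$ with the following property. Let $\mA_1,\dots,\mA_d$ be independent $m\times n$ matrices with i.i.d.\ entries distributed as $\xi$, and put
\[
\mPhi=\frac{\mA_1}{\sqrt m}\odot\dots\odot\frac{\mA_d}{\sqrt m},\qquad
\tau=\sqrt k\,\Big(\frac{2\log(n/k)}{d\,m}\Big)^{d/2}.
\]
If $n\ge Kk$, $m\ge\log n$ and $\tau\le H$, then with probability at least $1-n^{-\gamma}$, for both signs,
\begin{equation}\label{eq:main}
\big|\delta_k^\pm(\mPhi)-F_\pm(\tau)\big|\le\eps\tau+K\sqrt{\frac{\log n}{m}} .
\end{equation}
\end{theorem}
\begin{proof}
See Sections~\ref{sec:proofU} and \ref{sec:proofL}.
\end{proof}

Since $F_+\ge F_-$, the estimate for $\delta_k^+$ also holds for $\delta_k$. Thus $\delta_k/F_+(\tau)\to1$ in probability whenever $n/k\to\infty$, $\tau$ is bounded and $\nu=o(\tau)$. An error term of order $\nu$ is unavoidable, because for Gaussian factors the column norms already deviate by that amount.

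\begin{corollary}\label{cor:main}
Fix $d\ge2$, the law of $\xi$, $\eps\in(0,1)$ and $\gamma>0$. For $\delta\in(0,1]$ put
\begin{equation}\label{eq:mstar}
\Gamma=\max\Big\{1+\frac1\delta,\ \sigma^{2d}\Big\},\qquad
m_*=\frac2d\Big(\frac{\Gamma k}{\delta}\Big)^{1/d}\log\frac nk .
\end{equation}
There is a constant $K$, independent of $\delta$, such that the following holds with probability at least $1-n^{-\gamma}$ whenever $n\ge Kk$ and $m\ge K\delta^{-2}\log n$:
\[
\delta_k(\mPhi)<\delta\ \text{ if }m\ge(1+\eps)m_*,\qquad
\delta_k(\mPhi)>\delta\ \text{ if }m\le(1-\eps)m_* .
\]
\end{corollary}
\begin{proof}
See Appendix~\ref{app:cor}.
\end{proof}

\textit{Remark 1:} For two Gaussian factors, $\tau=\sqrt k\,L/m$, and the condition $\delta_k<1$ has its threshold at $m=\sqrt{2k}\log(n/k)$. A normalized unstructured Gaussian matrix of the same size $m^2\times n$ has $\delta_k=O(\sqrt{kL}/m)=O(\tau/\sqrt L)$ \cite{FR13}. The KR structure therefore increases the RIC by an unbounded factor.

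\textit{Remark 2:} The smallest restricted singular value is $\sqrt{1+\tau^2/4}-\tau/2$ to first order, for every entry distribution. The threshold $m_*$ equals its Gaussian value exactly when $\delta(\sigma^{2d}-1)\le1$.

\textit{Remark 3:} The two terms of $F_+$ come from two different supports. The first consists of one column and $k-1$ columns highly correlated with it. The second consists of columns aligned with a fixed rank-one tensor whose factors have $O(L)$ nonzero coordinates.

\section{Exact $k$-RIC for the Self Khatri-Rao Product}\label{sec:self}
The columns of a self KR product have a nonzero mean, which introduces a second parameter $\rho$. Define
\begin{equation}
F(\tau,\rho)=\max\Big\{\sqrt{\tau^2+\tfrac{(\tau^2+\rho)^2}{4}}+\tfrac{\tau^2+\rho}{2},\ \ \sigma^{2d}\tau^2+\rho\Big\},
\end{equation}
so that $F(\tau,0)=F_+(\tau)$. In this section $d=2$.

\begin{theorem}\label{thm:self}
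Fix the law of $\xi$ and $\eps,\gamma,H>0$. There is a constant $K$ with the following property. Let $\mA$ be an $m\times n$ matrix with i.i.d.\ entries distributed as $\xi$, and put
\[
\mPsi=\frac{\mA}{\sqrt m}\odot\frac{\mA}{\sqrt m},\qquad \mPhi=\mPsi-\EE\mPsi,\qquad
\tau=\frac{2\sqrt k\log(n/k)}{m},\qquad\rho=\frac km .
\]
If $n\ge Kk$, $m\ge\log n$ and $\tau\le H$, then each of the following holds with probability at least $1-n^{-\gamma}$.
\begin{enumerate}
\item[(a)] The centered product $\mPhi$ satisfies \eqref{eq:main}.
\item[(b)] If also $\rho\le H$, then $|\delta_k(\mPsi)-F(\tau,\rho)|\le\eps(\tau+\rho)+K\nu$.
\end{enumerate}
\end{theorem}
\begin{proof}
Part (a) is proved together with Theorem~\ref{thm:main}. For part (b), see Appendix~\ref{app:self}.
\end{proof}

\begin{corollary}\label{cor:self}
Let $\Gamma=\max\{1+1/\delta,\sigma^4\}$. Corollary~\ref{cor:main} holds for the centered and the uncentered self KR products with, respectively,
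\begin{equation}
m_*=2\sqrt{\frac{\Gamma k}{\delta}}\,\log\frac nk
\qquad\text{and}\qquad
m_*=\frac{k+\sqrt{k^2+16\,\delta\,\Gamma k\log^2(n/k)}}{2\delta}.
\end{equation}
\end{corollary}
\begin{proof}
See Appendix~\ref{app:cor}.
\end{proof}

\textit{Remark 4:} Fix $\delta$, and let $n/m^2\to\infty$ and $\log n=o(m)$. The largest $k$ for which the centered product has $\delta_k\le\delta$ is then
\[
(1+o(1))\,\frac{\delta}{4\Gamma}\,\frac{m^2}{\log^2(n/m^2)} .
\]
Hence the order obtained in \cite{FJ19} is optimal. The normalization used there differs from ours by a factor $1+O(1/m)$, which does not affect this statement.

\textit{Remark 5:} For the uncentered product, $m_*\sim k/\delta$ when $L^2=o(k)$. In this range the logarithm in the condition $m\ge Ck\log n/\delta$ of \cite{KM18,KM19} disappears, and the constant is one. The linear dependence on $k$ is necessary.

\section{Preliminaries for the Upper Bounds}\label{sec:prelimU}

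\subsection{A Common Setting}
We treat Theorem~\ref{thm:main} and Theorem~\ref{thm:self}(a) together. Let $f$ be the number of independent factors. In the first model, $f=d$ and $\vc=\mathbf0$. In the second, $d=2$, $f=1$, $\mA_1=\mA_2=\mA$ and $\vc=\mathrm{vec}(\mI_m)/m$. In both models the columns of $\mPhi$ are the independent centered tensors
\[
\vx_j=m^{-d/2}\,\va_{1j}\otimes\dots\otimes\va_{dj}-\vc ,
\]
and
\[
\tau=\sqrt k\,\mu,\qquad\text{where }\mu=\Big(\frac{2L}{fm}\Big)^{d/2}.
\]
We call $(\va_{1j},\dots,\va_{fj})$ the $j$th \emph{sample}.

Suppose that no constant $K$ works for some $\eps,\gamma,H$. Then there is a violating triple $(m,n,k)$ for each $K=1,2,\dots$. Along this sequence $L\to\infty$, $\nu\le1$ and $\tau\le H$. We say that an event holds \emph{with high probability} (w.h.p.) if it fails with probability $o(n^{-\gamma})$. To reach a contradiction, it suffices to show that \eqref{eq:main} holds w.h.p.\ along a subsequence.

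All limits refer to this sequence, and inequalities are asserted for its sufficiently late terms. The auxiliary parameters $\theta,\eta,r,\eps_0$ stay fixed along the sequence. The constants $C$, and those implied by $O(\cdot)$, depend only on $d,\gamma,H$ and the law of $\xi$. In particular, \emph{they do not depend on the auxiliary parameters}.

\subsection{Tail Probabilities}
\begin{proposition}[Lata{\l}a \cite{Lat06}; Adamczak and Wolff \cite{AW15}]\label{prop:chaos}
For every fixed tensor $\mT$ and every $t\ge2$,
\[
\PP\Big(|\ip{\mT}{\vx_j}|>C\,(t/m)^{d/2}\big(\|\mT\|_\vee+t^{-1/2}\|\mT\|\big)\Big)\le e^{-t}.
\]
\end{proposition}
\begin{proof}
Let $\phi$ be a polynomial of degree $d$ in independent variables with subgaussian norms at most $B$. Theorem 1.4 of \cite{AW15} states that
\[
\big(\EE|\phi-\EE\phi|^t\big)^{1/t}\le C_d\sum_{i=1}^dB^i\sum_{\mathcal J}t^{|\mathcal J|/2}\,\|\EE\nabla^i\phi\|_{\mathcal J}.
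\]
Here $\mathcal J$ runs over the partitions of $[i]$, and $\|\cdot\|_{\mathcal J}$ is the injective norm after merging the modes within each block. It equals $\|\cdot\|_\vee$ for the partition into singletons, and never exceeds $\|\cdot\|$.

Take $\phi=m^{d/2}\ip{\mT}{\vx_j}$. Its derivatives of order below $d$ have mean zero. Its $d$th derivative is a sum of $d!$ copies of $\mT$, with permuted modes and padded by zeros. Markov's inequality gives the claim.
\end{proof}

The next lemma is the form of the union bound that we use.

\begin{lemma}\label{lem:count}
Consider $N$ tests. Each consists of a deterministic set $S_0\subseteq[n]$ and a set of \emph{bad} sample values that is determined by the samples indexed by $S_0$. Suppose that, conditionally on these samples, an independent sample is bad with probability at most $e^{-t}$. The probability that some test has at least $s$ bad samples outside its set $S_0$ is at most $N\exp(s(L_s-t))$.
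\end{lemma}
\begin{proof}
Given the samples in $S_0$, any $s$ prescribed samples outside $S_0$ are all bad with probability at most $e^{-ts}$. There are at most $\binom ns\le e^{sL_s}$ choices of them.
\end{proof}

\begin{lemma}\label{lem:standard}
W.h.p., for all $l,j$ and all nonempty $I\subseteq[m]$ and $S\subseteq[n]$,
\begin{gather}
\big|\|\va_{lj}\|^2/m-1\big|\le C\nu,\qquad \big|\|\vx_j\|^2-1\big|\le C\nu,\label{eq:norms}\\
\|(\mA_l)_{I,S}\|_{\rm op}^2\le C\Big(|I|\log\frac{em}{|I|}+|S|\,L_{|S|}\Big).\label{eq:submatrix}
\end{gather}
\end{lemma}
\begin{proof}
These estimates are standard \cite{Ver18}. The first follows from Bernstein's inequality and a union bound, since $\nu\le1$. It implies the second. In the self model we use here that $\|\vx_j\|^2=(\|\va_{1j}\|^4-2\|\va_{1j}\|^2+m)/m^2$.

For \eqref{eq:submatrix}, fix $|I|=i$ and $|S|=s$, and put $E=i\log(em/i)+sL_s$. Then $E\ge i+\log n$. The operator norm is at most twice the maximum of $\vu^T(\mA_l)_{I,S}\vv$ over $1/4$-nets of the two unit spheres. There are at most $e^E9^{i+s}\le e^{4E}$ choices of $(I,S,\vu,\vv)$. Each form exceeds $\sigma\sqrt{2(\gamma+6)E}$ with probability at most $e^{-(\gamma+6)E}$. Finally, the sum of $e^{-(\gamma+2)E}$ over $i$ and $s$ is at most $n^{-\gamma-1}$.
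\end{proof}

\subsection{A Coarse RIC Bound}
The following estimate is essentially contained in \cite{ALPT11,GLPT17}. Appendix~\ref{app:coarse} proves the version we need, by a recursion on the support size in the spirit of those papers.

\begin{lemma}\label{lem:coarse}
Let $\bar\tau_s=\sqrt s\,(L_s/m)^{d/2}$. W.h.p., $\delta_s(\mPhi)\le C(\nu+\bar\tau_s+\bar\tau_s^2)$ for all $s\in[n]$.
\end{lemma}

We work on the events of Lemmas~\ref{lem:standard} and \ref{lem:coarse} from now on. Both $|\delta_k^\pm|$ and $F_\pm(\tau)$ are at most $C(\nu+\tau)$. If $\tau/\nu$ is bounded along a subsequence, this proves \eqref{eq:main}, since $K\to\infty$. We may therefore assume that
\begin{equation}\label{eq:regime}
\nu=o(\tau).
\end{equation}
Then $\nu\to0$ and $\mu\le2L/m\le2\nu^2$. Hence $k\mu=\tau^2/\mu\to\infty$, and so
\begin{equation}\label{eq:scales}
k\to\infty,\qquad L\le\log n=o(m),\qquad m=o(kL).
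\end{equation}
In particular, a failure probability $e^{-ckL}$ with fixed $c>0$ is $o(n^{-\gamma})$.

For fixed $\theta\in(0,1]$ we have $L_{\lceil\theta k\rceil}\sim L$. Lemma~\ref{lem:coarse} thus gives
\begin{equation}\label{eq:coarse}
\delta_{2k}\le C\tau,\qquad\delta_{\lceil\theta k\rceil}\le C\sqrt\theta\,\tau .
\end{equation}
Let $\vy$ be $k$-sparse, and let $S$ be disjoint from its support with $|S|\le\theta k$. Then $\|\mPhi\vy\|\le C\|\vy\|$, and by the Cauchy-Schwarz inequality
\begin{equation}\label{eq:cross}
\sum_{j\in S}|\ip{\mPhi\vy}{\vx_j}|\le\sqrt{\theta k}\,\delta_{2k}\|\vy\|\le C\sqrt\theta\,k\mu\,\|\vy\| .
\end{equation}

Call $I\subseteq[m]$ \emph{small} if $|I|\le\sqrt{Lm}$. Since $\sqrt{Lm}=o(m)$, the case $|S|=1$ of \eqref{eq:submatrix} provides a deterministic sequence $\kappa\to0$ such that
\begin{equation}\label{eq:deloc}
\|(\va_{lj})_I\|^2\le\kappa m\qquad\text{for all $l,j$ and all small $I$}.
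\end{equation}

\subsection{Correlations with Low-Rank Tensors}
\begin{lemma}\label{lem:rankone}
Fix $\theta\in(0,1]$. The following hold for every $S\subseteq[n]$ with $|S|\le\theta k$.
\begin{enumerate}
\item[(a)] If $\dim U\le r$, then $\sum_{j\in S}\|\mP_U\vx_j\|\le Cr^d\theta k\mu$.
\item[(b)] Let $\mV=\vv_1\otimes\dots\otimes\vv_d$ have unit factors, one of which has small support. Then $\sum_{j\in S}\ip{\vx_j}{\mV}^2\le C\theta$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\mV=\vv_1\otimes\dots\otimes\vv_d$ have unit factors, and put $b_{lj}=|\ip{\va_{lj}}{\vv_l}|/\sqrt m$. Since $\|\vc\|_\vee\le\mu$, we have $|\ip{\vx_j}{\mV}|\le\prod_lb_{lj}+\mu$. Let $b^*_{l1}\ge b^*_{l2}\ge\cdots$ be the numbers $(b_{lj})_{j\in S}$ in decreasing order. By \eqref{eq:submatrix} with $I=[m]$,
\begin{equation}\label{eq:order}
\sum_{j\le i}(b^*_{lj})^2\le C\Big(1+\frac{iL_i}{m}\Big),\qquad\text{and hence}\qquad (b^*_{li})^2\le C\Big(\frac1i+\frac{L_i}{m}\Big).
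\end{equation}
Put $s=\lceil\theta k\rceil$. From $L_i\le L_s(1+\log(s/i))$ we get $\sum_{i\le s}L_i^a\le CsL_s^a$ for $0\le a\le d$.

(a) By the arithmetic-geometric mean (AM-GM) inequality,
\[
\sum_{j\in S}\prod_lb_{lj}\le\max_l\sum_{j\in S}b_{lj}^d\le C(1+\theta k\mu).
\]
The last step uses the first bound in \eqref{eq:order} when $d=2$, and the second when $d\ge3$. As $k\mu\to\infty$, it follows that $\sum_{j\in S}|\ip{\vx_j}{\mV}|\le C\theta k\mu$. Sum this over an orthonormal product basis of $U^{\otimes d}$.

(b) For each $l$, remove from $S$ the indices of the $\lceil1/\theta\rceil$ largest values $b_{lj}$. The number of removed indices is bounded. Each has $\prod_lb_{lj}\le C\sqrt\kappa$ by \eqref{eq:norms} and \eqref{eq:deloc}, so together they contribute $o(1)$. By AM-GM and \eqref{eq:order}, the sum of $\prod_lb_{lj}^2$ over the remaining indices is at most
\[
C\sum_{i>\lceil1/\theta\rceil}i^{-d}+Cs(L_s/m)^d\le C\theta+C\theta\tau^2\le C\theta .
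\]
Here we used $d\ge2$. Finally, $|S|\mu^2\le\theta\tau^2\le C\theta$.
\end{proof}

The next two lemmas use nets of mesh $\zeta=\max\{1/L,\ m/(kL)\}$. By \eqref{eq:scales}, $\zeta\to0$ and $(k+m)\log(5/\zeta)=o(kL)$.

Every projector of rank at most $r$ has the form $\mB\mB^T$, with $\mB\in\Real^{m\times r}$ and $\|\mB\|_{\rm op}\le1$. The usual volume bound therefore gives a family $\mathcal N_r$ of at most $(5/\zeta)^{rm}=e^{o(kL)}$ subspaces of dimension at most $r$ with the following property. For each $U$ with $\dim U\le r$, some $U'\in\mathcal N_r$ satisfies $\|\mPi_U-\mPi_{U'}\|_{\rm op}\le\zeta$. For such a pair,
\begin{equation}\label{eq:net}
\|\mP_U-\mP_{U'}\|_{\rm op}\le d\zeta,\qquad \mP_U-\mP_{U'}=(\mP_U-\mP_{U'})\mP_{U+U'} .
\end{equation}

For $I\subseteq[m]$, let $\mD_I$ be the diagonal matrix with entries $\sigma$ on $I$ and $1$ elsewhere. Put
\[
\mathcal W_I=\{\mD_I\vw_1\otimes\dots\otimes\mD_I\vw_d:\ \|\vw_l\|\le1\text{ for all }l\}.
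\]
Every element of $\mathcal W_I$ has norm at most $\sigma^d$. The following lemma is the source of the exact constants in the upper bounds.

\begin{lemma}\label{lem:lowrank}
Fix $r\ge1$ and $\eps_0>0$. W.h.p., for every $U$ with $\dim U\le r$ there are a small set $I$ and tensors $\mW_1,\dots,\mW_n\in\mathcal W_I$ such that
\[
\sum_{j\in S}\|\mP_U(\vx_j-\mu\mW_j)\|\le\eps_0k\mu\qquad\text{whenever }|S|\le k .
\]
\end{lemma}
\begin{proof}
Let $\theta\in(0,1)$, to be chosen at the end. Pick $t_0>0$ such that $\Lambda(t)\le(1+\theta)t^2/2$ for $|t|\le t_0$. First consider $U\in\mathcal N_r$, and set
\[
I=\{i:\|\mPi_U\ve_i\|>t_0/\sqrt{2L}\},\qquad\mD=\mD_I .
\]
Then $|I|\le2rL/t_0^2$, so $I$ is small. If $\vu\in U$ and $\|\vu\|\le1$, then $\sqrt{2L}\,|u_i|\le t_0$ for $i\notin I$. Using $\Lambda(t)\le\sigma^2t^2/2$ on the coordinates in $I$, we obtain
\begin{equation}\label{eq:mgf}
\log\EE\exp\big(\sqrt{2L}\ip{\vu}{\va_{lj}}\big)\le(1+\theta)L\,\|\mD\vu\|^2 .
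\end{equation}

Define $\tilde\va_{lj}=\mPi_{\mD U}\mD^{-1}\va_{lj}$. For $\vu\in U$ we have $\ip{\mD\vu}{\tilde\va_{lj}}=\ip{\vu}{\va_{lj}}$, and therefore
\begin{equation}\label{eq:tilde}
\mPi_U\mD\tilde\va_{lj}=\mPi_U\va_{lj}.
\end{equation}
Let $\mZ_j=(\tilde\va_{1j},\dots,\tilde\va_{fj})\in(\mD U)^f$. A unit vector of this space has the form $\vw=(\mD\vu_1,\dots,\mD\vu_f)$ with $\vu_l\in U$ and $\|\vu_l\|\le1$. Moreover, $\ip{\vw}{\mZ_j}=\sum_{l\le f}\ip{\vu_l}{\va_{lj}}$. Independence, \eqref{eq:mgf} and Markov's inequality give
\[
\PP\big(\ip{\vw}{\mZ_j}>(1+\theta)\sqrt{2L}\big)\le e^{-(1+\theta)L}.
\]
The space has dimension at most $fr$. Hence $\|\mZ_j\|\le(1+\theta)\max_\vw\ip{\vw}{\mZ_j}$, where $\vw$ ranges over a net of unit vectors whose size is bounded in terms of $\theta$ and $fr$. It follows that
\[
\PP\big(\|\mZ_j\|>(1+\theta)^2\sqrt{2L}\big)\le e^{-(1+\theta/2)L}.
\]
Call sample $j$ bad for $U$ if this event occurs. Apply Lemma~\ref{lem:count} with $S_0=\emptyset$ and $s=\lceil\theta k\rceil$. Except with probability $\exp(-(\theta^2/2-o(1))kL)$, every $U\in\mathcal N_r$ has at most $\theta k$ bad samples.

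If sample $j$ is not bad, then AM-GM gives, in both models,
\[
m^{-d/2}\prod_{l=1}^d\|\tilde\va_{lj}\|\le\Big(\frac{\|\mZ_j\|^2}{fm}\Big)^{d/2}\le(1+\theta)^{2d}\mu .
\]
Thus the tensor
\[
\mW_j=(1+\theta)^{-2d}\mu^{-1}m^{-d/2}\,\mD\tilde\va_{1j}\otimes\dots\otimes\mD\tilde\va_{dj}
\]
lies in $\mathcal W_I$. By \eqref{eq:tilde}, $\mP_U\vx_j=(1+\theta)^{2d}\mu\mP_U\mW_j-\mP_U\vc$. The last term vanishes for independent factors, and has norm at most $\sqrt r/m=o(\mu)$ in the self model. So $\|\mP_U(\vx_j-\mu\mW_j)\|\le C\theta\mu$.

For bad samples, put $\mW_j=\mathbf0$ and use Lemma~\ref{lem:rankone}(a). The sum in the statement is then at most $Cr^d\theta k\mu$ for every $U\in\mathcal N_r$.

For a general $U$, use the set $I$ and the tensors $\mW_j$ of its net point $U'$. By \eqref{eq:net} and Lemma~\ref{lem:rankone}(a), applied to $U+U'$, the sum increases by at most $d\zeta(C(2r)^d+\sigma^d)k\mu=o(k\mu)$. It remains to choose $\theta$ with $Cr^d\theta\le\eps_0/2$.
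\end{proof}

\subsection{Removing the Low-Rank Part}
After its low-rank part has been removed, $\mPhi\vy$ has little correlation with the columns outside the support of $\vy$. In the next lemma it is important that $\eta$ does not depend on $r$.

\begin{lemma}\label{lem:residual}
For every $\eps_0>0$ there is $\eta>0$ such that, for every fixed $r$, the following holds w.h.p. Let $\vy$ be $k$-sparse with $\|\vy\|\le1$, let $\dim U\le r$, and put $\mR=\mPhi\vy-\mP_U\mPhi\vy$. If $\|\mR\|_\vee\le\eta$, then
\[
\sum_{j\in S}|\ip{\mR}{\vx_j}|\le\eps_0k\mu
\]
for every $S$ with $|S|\le k$ that is disjoint from the support of $\vy$.
\end{lemma}
\begin{proof}
Let $\theta\in(0,1)$, $M=1+2/\theta$ and $\eta=\theta M^{-d/2}$. Form one test for each triple $(S_0,\vy',U')$, where $|S_0|\le k$, $\vy'$ belongs to a $\zeta$-net of the unit ball of $\Real^{S_0}$, and $U'\in\mathcal N_r$. The number of tests is at most
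\[
(en/k)^k(3/\zeta)^k|\mathcal N_r|=e^{(1+o(1))kL}.
\]
The tensor $\mR'=\mPhi\vy'-\mP_{U'}\mPhi\vy'$ is determined by the samples in $S_0$. Call a sample bad if the event of Proposition~\ref{prop:chaos} occurs with $\mT=\mR'$ and $t=ML$. Apply Lemma~\ref{lem:count} with $s=\lceil\theta k\rceil$, and note that $\theta(M-1)=2$. Except with probability $e^{-(1-o(1))kL}$, each test has at most $\theta k$ bad samples outside $S_0$.

Now let $\vy,U,S$ be as in the statement. Take $S_0$ to be the support of $\vy$, and let $\vy',U'$ be the corresponding net points. Then
\[
\mR-\mR'=\mPhi(\vy-\vy')-\mT,\qquad\text{where }\mT=\mP_U\mPhi\vy-\mP_{U'}\mPhi\vy'\in(U+U')^{\otimes d}.
\]
Both terms have norm at most $C\zeta$. By \eqref{eq:cross} and Lemma~\ref{lem:rankone}(a),
\[
\sum_{j\in S}|\ip{\mR-\mR'}{\vx_j}|\le C(2r)^d\zeta\,k\mu=o(k\mu).
\]

It remains to treat $\mR'$. We have $\|\mR'\|_\vee\le\eta+o(1)$ and $\|\mR'\|\le C$. Every $j\in S$ that is not bad therefore satisfies
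\[
|\ip{\mR'}{\vx_j}|\le CM^{d/2}(\eta+o(1))\mu\le C\theta\mu .
\]
Let $E$ be the set of bad indices in $S$. Lemma~\ref{lem:lowrank}, with $\theta$ in place of $\eps_0$, gives $\sum_{j\in E}\|\mP_{U'}\vx_j\|\le(\sigma^d+1)\theta k\mu$. Together with \eqref{eq:cross}, this yields
\[
\sum_{j\in E}|\ip{\mR'}{\vx_j}|\le\sum_{j\in E}|\ip{\mPhi\vy'}{\vx_j}|+\|\mPhi\vy'\|\sum_{j\in E}\|\mP_{U'}\vx_j\|\le C\sqrt\theta\,k\mu .
\]
The total is at most $C\sqrt\theta\,k\mu$, with $C$ independent of $r$. Choose $\theta$ so that $C\sqrt\theta\le\eps_0$.
\end{proof}

A suitable subspace always exists, by the argument of Frieze and Kannan \cite{FK99}.

\begin{lemma}\label{lem:regular}
Let $\mT_0,\dots,\mT_q$ be tensors with $\sum_b\|\mT_b\|^2\le B$, and let $\eta>0$. Every subspace $U_0\subseteq\Real^m$ is contained in a subspace $U$ such that $\dim U\le\dim U_0+dB/\eta^2$ and $\|\mT_b-\mP_U\mT_b\|_\vee\le\eta$ for all $b$.
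\end{lemma}
\begin{proof}
Start with $U=U_0$. Suppose that $\ip{\mT_b-\mP_U\mT_b}{\mV}>\eta$ for some $b$ and some unit rank-one tensor $\mV$. Adjoin the $d$ factors of $\mV$ to $U$, and call the result $U^+$. Then $\ip{(\mP_{U^+}-\mP_U)\mT_b}{\mV}>\eta$. Hence $\sum_b\|\mP_U\mT_b\|^2$ increases by more than $\eta^2$ when $U$ is replaced by $U^+$. This can happen at most $B/\eta^2$ times.
\end{proof}

\section{Proof of the Upper Bounds (Theorems~\ref{thm:main} and \ref{thm:self}(a))}\label{sec:proofU}
We will split a sparse vector into a part $\vh$ with few entries and a part $\vg$ with small entries. The following proposition describes the Gram matrix of $\mPhi\vh$ and $\mPhi\vg$. It is used for the lower bounds as well.

\begin{proposition}\label{prop:structure}
Fix $\theta\in(0,1/2]$. W.h.p.\ the following holds. Let $\vh$ and $\vg$ have disjoint supports and norms at most one. Suppose that $\vh$ is $\theta k$-sparse, $\vg$ is $k$-sparse, and $\|\vg\|_\infty\le(\theta k)^{-1/2}$. Then there are numbers $p\in[0,1]$ and $\omega\ge\|\mPhi\vg\|_\vee$ such that
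\begin{align}
\big|\|\mPhi\vg\|^2-\|\vg\|^2-\omega^2\big|&\le C\sqrt\theta\,\tau,\label{eq:S1}\\
\omega&\le\big(p+(1-p)\sigma^d\big)\tau\|\vg\|+C\sqrt\theta\,\tau,\label{eq:S2}\\
|\ip{\mPhi\vh}{\mPhi\vg}|&\le\|\vh\|\min\{\omega,\ p\tau\|\vg\|\}+C\sqrt\theta\,\tau.\label{eq:S3}
\end{align}
\end{proposition}
\begin{proof}
We may assume $\vg\ne\mathbf0$. Put $\eps_0=\theta^2$, so that $\|\vg\|_\infty\,\eps_0k\mu\le\theta^{3/2}\tau$. Take $\eta$ from Lemma~\ref{lem:residual}, and decrease it if necessary so that $\eta\le\theta$.

\emph{Step 1: choice of the subspace.} Write $\vg=\vg_1+\dots+\vg_q$, where $q=\lceil1/\theta\rceil$ and the $\vg_b$ have disjoint supports of size at most $\lceil\theta k\rceil$. Let $U_0$ be spanned by the factors of a unit rank-one tensor that attains $\|\mPhi\vg\|_\vee$. Apply Lemma~\ref{lem:regular} to $\mPhi\vh,\mPhi\vg_1,\dots,\mPhi\vg_q$, whose squared norms sum to at most $C$.

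The resulting subspace $U$ has dimension at most a constant $r$ that depends on $\theta$ but not on $\vh$ or $\vg$. We work on the events of Lemmas~\ref{lem:lowrank} and \ref{lem:residual} for this $r$ and $\eps_0$. Put
\[
\mP=\mP_U,\qquad\mG=\mP\mPhi\vg,\qquad\omega=\|\mG\| .
\]
Since $U_0\subseteq U$, we have $\omega\ge\|\mPhi\vg\|_\vee$. Let $I$ and $\mW_j$ be given by Lemma~\ref{lem:lowrank}. Then
\begin{equation}\label{eq:G}
\Big\|\mG-\mu\sum_jg_j\mP\mW_j\Big\|\le\theta^{3/2}\tau .
\end{equation}

\emph{Step 2: proof of \eqref{eq:S1}.} Apply Lemma~\ref{lem:residual} with $\vy=\vg_b$ and with $S$ the support of $\vg-\vg_b$. This gives
\[
\big|\ip{\mPhi\vg_b}{\mPhi(\vg-\vg_b)}-\ip{\mP\mPhi\vg_b}{\mP\mPhi(\vg-\vg_b)}\big|\le\theta^{3/2}\tau .
\]
Summing over the $q\le2/\theta$ blocks, we obtain
\[
\|\mPhi\vg\|^2-\sum_b\|\mPhi\vg_b\|^2=\omega^2-\sum_b\|\mP\mPhi\vg_b\|^2+O(\sqrt\theta\,\tau).
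\]
By \eqref{eq:coarse}, the sum on the left equals $\|\vg\|^2+O(\sqrt\theta\,\tau)$. By Lemma~\ref{lem:lowrank},
\[
\|\mP\mPhi\vg_b\|\le\sigma^d\mu\|\vg_b\|_1+\theta^{3/2}\tau\le C\sqrt\theta\,\tau\|\vg_b\|+\theta^{3/2}\tau .
\]
So the sum on the right is at most $C\theta\tau^2$. Since $\tau\le H$, this proves \eqref{eq:S1}.

\emph{Step 3: proof of \eqref{eq:S2}.} Write $\mW_j=\bigotimes_l\mD_I\vw_{lj}$ with $\|\vw_{lj}\|\le1$. Let $\vw'_{lj}$ be $\vw_{lj}$ with its coordinates in $I$ set to zero. Define
\[
p_j=\frac1d\sum_{l=1}^d\|\vw'_{lj}\|^2,\qquad p=\frac{\sum_j|g_j|\,p_j}{\|\vg\|_1}.
\]
We have $\|\mD_I\vw_{lj}\|^2\le\|\vw'_{lj}\|^2+\sigma^2(1-\|\vw'_{lj}\|^2)$. By AM-GM and the convexity of $t\mapsto t^{d/2}$,
\[
\|\mW_j\|\le\big(p_j+(1-p_j)\sigma^2\big)^{d/2}\le p_j+(1-p_j)\sigma^d .
\]
Now \eqref{eq:S2} follows from \eqref{eq:G} and $\mu\|\vg\|_1\le\tau\|\vg\|$.

\emph{Step 4: proof of \eqref{eq:S3}.} Lemma~\ref{lem:residual} with $\vy=\vh$ gives
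\begin{equation}\label{eq:hg}
\big|\ip{\mPhi\vh}{\mPhi\vg}-\ip{\mP\mPhi\vh}{\mG}\big|\le\theta^{3/2}\tau .
\end{equation}
By \eqref{eq:coarse}, $\|\mPhi\vh\|\le\|\vh\|+C\sqrt\theta\,\tau$. As $\omega\le C$, the Cauchy-Schwarz inequality yields the bound with $\omega$ in \eqref{eq:S3}.

For the other bound, split each factor of $\mW_j$ into its parts on and off $I$. This writes $\mW_j$ as a sum of $2^d$ rank-one tensors. One of them is $\bigotimes_l\vw'_{lj}$, whose norm is at most $p_j^{d/2}\le p_j$. Each of the others has norm at most $\sigma^d$ and a factor with small support. By Lemma~\ref{lem:rankone}(b), applied to the support of $\vh$, its inner product with $\mPhi\vh$ is $O(\sqrt\theta)$. Since $\|\mPhi\vh-\mP\mPhi\vh\|_\vee\le\eta\le\theta$, we conclude that
\[
|\ip{\mP\mPhi\vh}{\mW_j}|\le|\ip{\mPhi\vh}{\mW_j}|+\sigma^d\eta\le p_j\|\vh\|+C\sqrt\theta .
\]
Multiply by $\mu|g_j|$, sum over $j$, and use \eqref{eq:G} and \eqref{eq:hg}. This completes the proof of \eqref{eq:S3}.
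\end{proof}

We now bound the RICs. Given $\vz\in\Sigma_k$, let $\vh$ keep the entries with $|z_j|>(\theta k)^{-1/2}$, and let $\vg=\vz-\vh$. These vectors satisfy the hypotheses of Proposition~\ref{prop:structure}. Put $\alpha=\|\vh\|$ and $\beta=\|\vg\|$, so that $\alpha^2+\beta^2=1$. By \eqref{eq:coarse} and \eqref{eq:S1},
\begin{equation}\label{eq:expand}
\|\mPhi\vz\|^2-1=2\ip{\mPhi\vh}{\mPhi\vg}+\omega^2+O(\sqrt\theta\,\tau).
\end{equation}
By \eqref{eq:S2} and \eqref{eq:S3}, the right side is at most
\[
2p\tau\alpha\beta+\big(p+(1-p)\sigma^d\big)^2\tau^2\beta^2+C\sqrt\theta\,\tau .
\]
This expression is convex in $p$, so it is largest at $p=1$ or $p=0$. Therefore
\begin{equation}\label{eq:upper}
\|\mPhi\vz\|^2-1\le\max\big\{2\tau\alpha\beta+\tau^2\beta^2,\ \sigma^{2d}\tau^2\beta^2\big\}+C\sqrt\theta\,\tau .
\end{equation}
The first term is the quadratic form of the matrix
\begin{equation}\label{eq:matrix}
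\begin{pmatrix}0&\tau\\ \tau&\tau^2\end{pmatrix},\qquad\text{whose eigenvalues are }\ \frac{\tau^2}2\pm\sqrt{\tau^2+\frac{\tau^4}4}.
\end{equation}
Hence $\delta_k^+\le F_+(\tau)+C\sqrt\theta\,\tau$.

For $\delta_k^-$, write $\min\{\omega,\tau\beta\}=t\beta$ with $t\in[0,\tau]$. By \eqref{eq:S3}, \eqref{eq:expand}, and \eqref{eq:matrix} with $t$ in place of $\tau$,
\[
\|\mPhi\vz\|^2-1\ge-2t\alpha\beta+t^2\beta^2-C\sqrt\theta\,\tau\ge-F_-(t)-C\sqrt\theta\,\tau .
\]
The function $F_-(t)=1-(\sqrt{1+t^2/4}+t/2)^{-2}$ is increasing. Hence $\delta_k^-\le F_-(\tau)+C\sqrt\theta\,\tau$. Choosing $\theta$ with $C\sqrt\theta\le\eps$ proves the upper bounds in \eqref{eq:main}.

\section{Preliminaries for the Lower Bounds}\label{sec:prelimL}
We use the following cases of two classical theorems \cite[Theorems 2.2.3 and 2.3.6]{DZ98}.

\begin{proposition}[Cram\'er; G\"artner and Ellis]\label{prop:ld}
\leavevmode
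\begin{enumerate}
\item[(a)] Let $\Lambda^*(x)=\sup_t(tx-\Lambda(t))$, and let $\bar\xi_N$ be the average of $N$ independent copies of $\xi$. For every open set $O$ containing $x$, $\liminf_{N}N^{-1}\log\PP(\bar\xi_N\in O)\ge-\Lambda^*(x)$.
\item[(b)] Let $L\to\infty$, and let a sequence of real random variables $Y$ satisfy $L^{-1}\log\EE e^{tLY}\to t^2/2$ for every real $t$. Then $\liminf L^{-1}\log\PP(Y>x)\ge-x^2/2$ for every $x>0$.
\end{enumerate}
\end{proposition}

\begin{lemma}\label{lem:tails}
Fix $\theta\in(0,1/2]$, and let $\va$ consist of $m$ independent copies of $\xi$.
\begin{enumerate}
\item[(a)] Every unit vector $\vu$ with $\|\vu_I\|^2\le2\kappa$ for all small $I$ satisfies
\[
\PP\big(\ip{\va}{\vu}>(1-\theta)\sqrt{2L/f}\big)\ge e^{-(1-\theta)L/f}.
\]
\item[(b)] There is a deterministic unit vector $\vu$ such that
\[
\PP\big(\ip{\va}{\vu}>(1-\theta)^2\sigma\sqrt{2L/f}\big)\ge e^{-(1-\theta)L/f}.
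\]
\end{enumerate}
\end{lemma}
\begin{proof}
(a) It suffices to consider an arbitrary sequence of such vectors $\vu$. The set $I=\{i:|u_i|>(Lm)^{-1/4}\}$ is small. For fixed $t$,
\[
0\le\sum_{i\in I}\Lambda(t\sqrt L\,u_i)\le\sigma^2t^2\kappa L=o(L).
\]
For $i\notin I$ we have $\sqrt L\,|u_i|\le(L/m)^{1/4}\to0$. Hence $L^{-1}\sum_i\Lambda(t\sqrt L\,u_i)\to t^2/2$. Apply Proposition~\ref{prop:ld}(b) to $Y=\ip{\va}{\vu}/\sqrt L$, and note that $(1-\theta)^2<1-\theta$.

(b) There is an $x\ne0$ such that
\begin{equation}\label{eq:rate}
\Lambda^*(x)<\frac{x^2}{2(1-\theta)\sigma^2}.
\end{equation}
Otherwise, Legendre duality would give $\Lambda(t)\le(1-\theta)\sigma^2t^2/2$ for all $t$, contrary to the definition of $\sigma$. Put
\[
N=\Big\lceil\frac{2(1-\theta)^2\sigma^2L}{fx^2}\Big\rceil,\qquad
\vu=\frac{\mathrm{sign}(x)}{\sqrt N}(\ve_1+\dots+\ve_N).
\]
We have $N\le m$ by \eqref{eq:scales}. Suppose that the average of the first $N$ entries of $\va$ differs from $x$ by less than $\theta|x|$. Then $\ip{\va}{\vu}>(1-\theta)|x|\sqrt N\ge(1-\theta)^2\sigma\sqrt{2L/f}$. By Proposition~\ref{prop:ld}(a), this happens with probability at least $\exp(-N(\Lambda^*(x)+o(1)))$. Since \eqref{eq:rate} is strict, the latter is eventually at least $e^{-(1-\theta)L/f}$.
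\end{proof}

\section{Proof of the Lower Bounds (Theorems~\ref{thm:main} and \ref{thm:self}(a))}\label{sec:proofL}
Fix $\theta\in(0,1/2]$. Both constructions select samples in the same way. Suppose that each sample $j\ge2$ independently has some property with probability at least $e^{-(1-\theta)L}$. The expected number of such samples is at least $ke^{\theta L}/2$. By the Chernoff bound, there are at least $k-1$ of them, except with probability $\exp(-ke^{\theta L}/16)=o(n^{-\gamma})$. We choose a set $S$ of $k-1$ of them and put
\begin{equation}\label{eq:g}
\vg=(k-1)^{-1/2}\sum_{j\in S}\ve_j .
\end{equation}
This unit vector satisfies $\|\vg\|_\infty\le(\theta k)^{-1/2}$. Proposition~\ref{prop:structure} holds for all admissible vectors simultaneously, so it applies although $S$ is random.

\emph{Columns correlated with a given column.} Let $\vu_l=\va_{l1}/\|\va_{l1}\|$. By \eqref{eq:norms} and \eqref{eq:deloc}, these vectors satisfy the hypothesis of Lemma~\ref{lem:tails}(a) w.h.p. Condition on such a first sample, and select samples with
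\[
\ip{\va_{lj}}{\vu_l}>(1-\theta)\sqrt{2L/f}\qquad\text{for all }l\le f .
\]
For independent factors, $\ip{\vx_1}{\vx_j}=m^{-d}\prod_l\ip{\va_{l1}}{\va_{lj}}$. In the self model there is an additional term $(m-\|\va_{11}\|^2-\|\va_{1j}\|^2)/m^2$, which is $O(1/m)=o(\mu)$. So in both models $\ip{\vx_1}{\vx_j}\ge(1-C\theta)\mu$ for $j\in S$, and
\[
\ip{\mPhi\ve_1}{\mPhi\vg}\ge(1-C\theta)\tau .
\]

Apply Proposition~\ref{prop:structure} with $\vh=\ve_1$. Inequality \eqref{eq:S3} forces
\[
\ip{\mPhi\ve_1}{\mPhi\vg}=\tau+O(\sqrt\theta\,\tau),\qquad p\ge1-C\sqrt\theta,\qquad\omega\ge(1-C\sqrt\theta)\tau .
\]
With this bound on $p$, \eqref{eq:S2} gives $\omega\le(1+C\sqrt\theta)\tau$. By \eqref{eq:S1} and \eqref{eq:coarse}, for all real $\alpha,\beta$ with $\alpha^2+\beta^2=1$,
\begin{equation}\label{eq:lower1}
\|\mPhi(\alpha\ve_1+\beta\vg)\|^2-1=2\tau\alpha\beta+\tau^2\beta^2+O(\sqrt\theta\,\tau).
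\end{equation}
The vectors $\alpha\ve_1+\beta\vg$ lie in $\Sigma_k$. Taking $(\alpha,\beta)$ to be the two eigenvectors of the matrix in \eqref{eq:matrix}, we obtain
\[
\delta_k^\pm\ge\sqrt{\tau^2+\tau^4/4}\pm\tau^2/2-C\sqrt\theta\,\tau .
\]

\emph{Columns aligned with a localized tensor.} Let $\vu$ be the vector of Lemma~\ref{lem:tails}(b). Select samples with $\ip{\va_{lj}}{\vu}>(1-\theta)^2\sigma\sqrt{2L/f}$ for all $l\le f$, and define $\vg$ by \eqref{eq:g}. Since $\|\vc\|_\vee=o(\mu)$, we have $\ip{\vx_j}{\vu^{\otimes d}}\ge(1-C\theta)\sigma^d\mu$ for $j\in S$.

Apply Proposition~\ref{prop:structure} with $\vh=\mathbf0$. Then $\omega\ge\|\mPhi\vg\|_\vee\ge(1-C\theta)\sigma^d\tau$, and \eqref{eq:S1} gives
\begin{equation}\label{eq:lower2}
\|\mPhi\vg\|^2-1\ge\sigma^{2d}\tau^2-C\sqrt\theta\,\tau .
\end{equation}

Together, the two constructions show that $\delta_k^\pm\ge F_\pm(\tau)-C\sqrt\theta\,\tau$ w.h.p. Choose $\theta$ with $C\sqrt\theta\le\eps$. Combined with Section~\ref{sec:proofU}, this shows that \eqref{eq:main} holds w.h.p., which contradicts the choice of the sequence. Theorem~\ref{thm:main} and Theorem~\ref{thm:self}(a) follow. \hfill$\square$

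\section{Conclusions}\label{sec:concl}
We have determined the first-order RICs of random columnwise Khatri-Rao products, and with them the exact number of rows required for a prescribed RIC. The results cover any fixed number of independent factors, as well as the centered and uncentered self products. The entry distribution enters only through its optimal variance proxy.

The results have three limitations. The constant $K$ is not explicit, and convergence in $\log(n/k)$ may be slow. The formulas do not cover bounded $n/k$. When the column norm fluctuations $\nu$ are comparable to the main term, we do not identify the leading constant. Each of these is a natural subject for further work. Note also that the thresholds concern the RIP itself, and a particular recovery algorithm may succeed with fewer rows.

\appendices

\section{Proof of Lemma~\ref{lem:coarse}}\label{app:coarse}
For $s\in[n]$ put $s'=\lfloor s/64\rfloor$. Form one test for each set $S_0$ with $|S_0|\le s$ and each $\vy$ in a $1/2$-net of the unit ball of $\Real^{S_0}$. There are at most $e^{sL_s}5^s\le e^{3sL_s}$ tests. Call a sample bad if
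\[
|\ip{\mPhi\vy}{\vx_j}|>C(L_s/m)^{d/2}\|\mPhi\vy\| .
\]
For a suitable $C$, Proposition~\ref{prop:chaos} bounds the probability of this by $e^{-t}$, where $t=64(\gamma+6)L_s$.

We have $s/64<s'+1\le s$, and $s\mapsto sL_s$ is increasing on $[1,n]$. By Lemma~\ref{lem:count}, some test has more than $s'$ bad samples outside $S_0$ with probability at most $\exp(4sL_s-ts/64)\le n^{-\gamma-2}$. Hence w.h.p.\ this happens for no $s\in[n]$.

Let $Q(a,b)$ be the maximum of $\|\mPhi_S^T\mPhi_{S_0}\|_{\rm op}$ over disjoint sets with $|S_0|\le a$ and $|S|\le b$. The function $Q$ is symmetric and vanishes if an argument is zero. Let $B_s=\max_{\vz\in\Sigma_s}\|\mPhi\vz\|$.

The operator norm is at most twice the maximum of $\|\mPhi_S^T\mPhi\vy\|$ over the net. Separating the bad indices in $S$ from the others gives
\[
Q(a,s)\le2Q(a,s')+C\bar\tau_sB_s\qquad\text{for }a\le s .
\]
Using this with $a=s$ and then with $a=s'$, we get
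\[
Q(s,s)\le4Q(s',s')+C\bar\tau_sB_s .
\]
Iterate along $s_i=\lfloor s/64^i\rfloor$ until $s_i=0$. If $s_i\ge1$, then $s_i\ge s/(2\cdot64^i)$, so $L_{s_i}\le(2+5i)L_s$. Thus $\bar\tau_{s_i}\le8^{-i}(2+5i)^{d/2}\bar\tau_s$, and
\[
Q(s,s)\le C\bar\tau_sB_s\sum_{i\ge0}2^{-i}(2+5i)^{d/2}\le C\bar\tau_sB_s .
\]

For $\vz\in\Sigma_s$ and a uniformly random subset $J$ of $[n]$,
\[
\sum_{i\ne j}z_iz_j\ip{\vx_i}{\vx_j}=4\,\EE_J\ip{\mPhi_J\vz_J}{\mPhi_{J^c}\vz_{J^c}} .
\]
Together with \eqref{eq:norms} and $B_s\le1+\sqrt{\delta_s}$, this gives
\[
\delta_s\le C\nu+4Q(s,s)\le C\nu+C\bar\tau_s\big(1+\sqrt{\delta_s}\big).
\]
Solving for $\delta_s$ proves the lemma. \hfill$\square$

\section{Proof of Theorem~\ref{thm:self}(b)}\label{app:self}
As in Section~\ref{sec:prelimU}, we argue along a sequence of violating triples, now with $\rho\le H$. We have
\[
\mPsi\vz=\mPhi\vz+(\one^T\vz)\vc,\qquad\|\vc\|^2=\frac1m,\qquad\ip{\vx_j}{\vc}=\frac{\|\va_{1j}\|^2-m}{m^2}=O\Big(\frac\nu m\Big).
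\]
Since $\|\vz\|_1^2\le k$ on $\Sigma_k$, it follows that, uniformly in $\vz\in\Sigma_k$,
\begin{equation}\label{eq:psi}
\|\mPsi\vz\|^2=\|\mPhi\vz\|^2+\rho\,\frac{(\one^T\vz)^2}{k}+O(\nu).
\end{equation}
The maximum of $(\one^T\vz)^2/k$ on $\Sigma_k$ is one. Lemma~\ref{lem:coarse} therefore gives $\delta_k(\mPsi)=\rho+O(\nu+\tau)$, while $F(\tau,\rho)=\rho+O(\tau)$. This settles the case in which $\tau/\nu$ is bounded along a subsequence. Assume \eqref{eq:regime} from now on.

By \eqref{eq:psi} and Section~\ref{sec:proofU},
\[
\delta_k^-(\mPsi)\le F_-(\tau)+C\sqrt\theta\,\tau\le F(\tau,\rho)+C\sqrt\theta\,\tau .
\]
For $\delta_k^+(\mPsi)$, split $\vz=\vh+\vg$ as in Section~\ref{sec:proofU}. Then $|\one^T\vz|\le\sqrt k(\sqrt\theta+\beta)$. Combining \eqref{eq:upper} and \eqref{eq:psi} gives
\[
\|\mPsi\vz\|^2-1\le\max\big\{2\tau\alpha\beta+(\tau^2+\rho)\beta^2,\ (\sigma^4\tau^2+\rho)\beta^2\big\}+C\sqrt\theta\,(\tau+\rho).
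\]
The maxima of the two forms over $\alpha^2+\beta^2=1$ are the two terms in the definition of $F(\tau,\rho)$.

Conversely, the vectors in \eqref{eq:lower1} satisfy $(\one^T\vz)^2/k=\beta^2+o(1)$, and the vector in \eqref{eq:lower2} satisfies $(\one^T\vg)^2/k=1-o(1)$. By \eqref{eq:psi}, both maxima are attained up to an error $C\sqrt\theta\,(\tau+\rho)$. Choosing $\theta$ with $C\sqrt\theta\le\eps$ finishes the proof. \hfill$\square$

\section{Proof of Corollaries~\ref{cor:main} and \ref{cor:self}}\label{app:cor}
Set $\rho=k/m$ for the uncentered self product, and $\rho=0$ in the other two models. The function $F$ is nondecreasing in both arguments and satisfies
\begin{equation}\label{eq:Fprops}
F(\tau,\rho)\ge\max\{\tau,\rho\},\qquad F(c\tau,c\rho)\ge cF(\tau,\rho)\quad\text{for }c\ge1 .
\end{equation}
Its first term is the positive root of $x^2-(\tau^2+\rho)x-\tau^2$. This root is at most $\delta$ exactly when $\rho+(1+1/\delta)\tau^2\le\delta$. Hence $F(\tau,\rho)=\delta$ exactly when $\rho+\Gamma\tau^2=\delta$. In each of the three models, this equation says that $m=m_*$.

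We apply Theorem~\ref{thm:main} or Theorem~\ref{thm:self} with $H=4$ and accuracy $\eps/40$. Let $K'$ be the resulting constant. The hypothesis on $m$ gives $\nu\le\delta/\sqrt K$. Take $K\ge K'$ so large that $K'\nu\le\eps\delta/5$. Whenever $\tau,\rho\le4\delta$, the RIC then differs from $F(\tau,\rho)$ by at most $2\eps\delta/5$, with probability at least $1-n^{-\gamma}$.

Suppose that $m\ge(1+\eps)m_*$. By \eqref{eq:Fprops}, $\max\{\tau,\rho\}\le F(\tau,\rho)\le\delta/(1+\eps)\le(1-\eps/2)\delta$. Hence $\delta_k<\delta$.

Suppose that $m\le(1-\eps)m_*$. By \eqref{eq:Fprops}, $F(\tau,\rho)\ge(1+\eps)\delta$. Write $\tau(s)$ and $\rho(s)$ for the parameters at sparsity $s$. Let $s\le k$ be the least positive integer with $F(\tau(s),\rho(s))\ge(1+\eps)\delta$. For large $K$ we have $s\ge2$, because $\tau(1),\rho(1)\le2\nu^2\le2\delta/K$. By the minimality of $s$ and \eqref{eq:Fprops},
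\[
\tau(s)\le2\tau(s-1)\le4\delta,\qquad\rho(s)\le2\rho(s-1)\le4\delta .
\]
Since $n\ge Ks$, the theorem applies at sparsity $s$ and gives $\delta_k\ge\delta_s>\delta$. \hfill$\square$

\end{document}
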